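# Truncated Stratified Sampling for Guaranteed Reliability Assessment with Log-Concave Fragilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized stratified sampling minimizes the number of structural analyses subject to one coefficient-of-variation constraint per limit state. This paper asks whether that minimum is the true cost of an assessment when the fragilities have their customary shape. The strata probabilities are taken to be geometric and known, and the samples independent. The fragilities are nondecreasing and log-concave across the strata, but otherwise unknown.

The cost of a guaranteed relative error is shown to be governed by a different allocation problem, which discards the lowest strata and imposes a proportional minimum sample size on the rest. Its value bounds the cost of every adaptive procedure from below, model by model and for any number of limit states. An explicit algorithm attains the bound up to a factor $(1+m\varepsilon)\ln(mH/\delta)$ and a constant that depends only on the effective number of strata contributing to failure. Here $m$ counts strata, $H$ counts limit states, $\varepsilon$ is the largest tolerance and $1-\delta$ is the confidence level.

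In two standard hazard models, the algorithm needs fewer analyses, by a power of the failure probability, than the variance-optimal allocation computed from the true fragility. Monotonicity alone permits no such guarantee.

## Introduction

Performance-based assessment requires the probabilities of several rare limit states to be estimated from few nonlinear analyses. Arunachalam and Spence (2023) address this problem in two phases. Phase I divides the range of an inexpensive variable, such as a wind speed or a spectral acceleration, into strata of geometrically decreasing probability. Phase II estimates the failure probabilities within the strata. Its sample sizes solve an optimization problem with one coefficient of variation (c.o.v.) constraint per limit state, using variances taken from a preliminary study.

The lowest strata are the difficult ones, because they carry most of the probability and rarely produce a failure. If the preliminary study sees no failure there, their variance is recorded as zero. This is the "cardinal error" of Amelin (2004), and it caused a missed accuracy target in the seismic example of Arunachalam and Spence (2023). If the true variances were supplied, the same strata could absorb most of the budget while contributing little to the answer. How far down must the analyses go, and how many are needed, for the reported accuracy to be guaranteed?

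Most related work takes the variance-optimal design as its goal. Adaptive stratification approaches the allocation of Neyman (1934) without knowing the variances (Étoré and Jourdain 2010; Carpentier et al. 2015). Variance-optimal importance densities are known for stochastic simulators (Choe et al. 2015) and for several targets (Beh and Morio 2026). Chatterjee and Diaconis (2018) and Bai et al. (2021) show that variance can greatly overstate the sample size an importance sampler needs. These two papers are the closest in spirit, but they analyze specified samplers and do not bound the cost of all adaptive procedures for an unknown fragility.

Discarding strata is known in surveys as cut-off sampling (Särndal et al. 1992). In earthquake engineering, unsampled intensities are usually covered by a fitted lognormal curve (Eads et al. 2012; Baker 2015), which is a parametric assumption. Model-by-model bounds under a shape constraint are known for noise-free evaluations of monotone functions (Gaillard et al. 2023). Complexity measures that omit a small amount of mass occur in distribution testing (Valiant and Valiant 2017).

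This paper answers the question for nondecreasing log-concave fragilities, with Phase I treated as exact. It gives a truncated allocation problem, a lower bound for all adaptive procedures (Theorem 1), and an algorithm with a corresponding upper bound (Theorem 2). The tools are standard: change of measure (Kaufmann et al. 2016) and inverse binomial sampling (Haldane 1945; Dagum et al. 2000). The main new observation is that, for geometric strata, the perturbation that is least favorable to a slightly smoothed allocation always preserves log-concavity. The shape constraint therefore removes the lowest strata from the problem but saves only a constant factor on the others.

## Background

Let $p\in[0.1,0.3]$ be the level probability, and let stratum $i$ have the known probability

$$w_i=(1-p)p^{i-1},\qquad i=1,\dots,m.$$

For limit state $h\le H$, let $f_{ih}$ be the conditional failure probability in stratum $i$. Put

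$$a_{ih}=w_if_{ih},\qquad A_{ih}=\sum_{j\le i}a_{jh},\qquad P_h=A_{mh},\qquad \sigma_{ih}^2=f_{ih}(1-f_{ih}).$$

The region above stratum $m$ is left out. It contributes at most $p^m$ to any failure probability, so a logarithmic number of strata makes it negligible.

With exact strata probabilities and unlimited independent samples, the allocation problem of Arunachalam and Spence (2023) for targets $\varepsilon=(\varepsilon_1,\dots,\varepsilon_H)$ is

$$N_0(\varepsilon)=\inf\Big\{\sum_i n_i:\ \sum_{i=1}^m\frac{w_i^2\sigma_{ih}^2}{n_i}\le(\varepsilon_hP_h)^2\ \text{ for all }h\Big\}.\tag{1}$$

For one limit state this is the Neyman cost $(\sum_iw_i\sigma_i)^2/(\varepsilon P)^2$.

A fragility $f$ is called *admissible* if

$$0\le f_1\le\dots\le f_m\le1,\qquad f_m>0,\qquad f_i^2\ge f_{i-1}f_{i+1}\quad(1<i<m).$$

A nonzero fragility is admissible whenever, on some scale, the stratification variable is continuous with a nondecreasing hazard rate and the fragility curve is nondecreasing and log-concave (Appendix A.1). This covers lognormal, log-logistic and Weibull curves under any continuous hazard curve that is concave on log-log axes. The four sets of preliminary estimates tabulated for the seismic example of Arunachalam and Spence (2023) are all admissible.

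The *effective number of contributing strata* is

$$L_h=P_h/\max_ia_{ih}\in[1,m],\qquad L=\max_hL_h.$$

A *model* specifies the distribution of the output of one analysis in each stratum. The output contains the $H$ failure indicators, with arbitrary dependence, and may contain other responses. The model is admissible if all its fragilities are. A *procedure* selects strata adaptively, observes independent outputs, and decides when to stop and report estimates $\tilde P_h$.

Fix tolerances $\varepsilon_h\in(0,1/8]$ and $\delta\in(0,0.1]$. A procedure is *reliable* if, for each $h$ and every model whose $h$th fragility is admissible,

$$\Pr\big(\text{it stops and }|\tilde P_h-P_h|>\varepsilon_hP_h\big)\le\delta .$$

The guarantee for each limit state thus rests only on its own fragility.

For a given admissible model, let $B^*$ be the least $B$ such that some reliable procedure stops within $B$ analyses with probability at least $1-\delta$. The procedure may be tailored to that model, provided it remains reliable on all others.

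## Proposed Truncated Sampling Scheme

### Truncated Allocation Problem

Define the cut-off $k_h(\varepsilon)=\min\{k:A_{kh}\ge\varepsilon_hP_h\}$. It is the $\varepsilon_h$-quantile of the stratum index given failure. Let $N(\varepsilon)$ be the minimum of $\sum_in_i$ over real $n_i\ge0$ subject to, for every $h$,

$$\sum_{i\ge k_h(\varepsilon)}\frac{w_i^2\sigma_{ih}^2}{n_i}\le(\varepsilon_hP_h)^2,\qquad n_i\ge\frac{w_i}{\varepsilon_hP_h}\quad\text{for }i\ge k_h(\varepsilon).\tag{2}$$

These are called the *variance constraint* and the *floor constraint*. The value $N(\varepsilon)$ is nonincreasing in each tolerance.

For one limit state with cut-off $k$, $N(\varepsilon)$ lies between the maximum and the sum of

$$\frac{(\sum_{i\ge k}w_i\sigma_i)^2}{(\varepsilon P)^2}\qquad\text{and}\qquad\frac{\sum_{i\ge k}w_i}{\varepsilon P}.\tag{3}$$

The choice $n_i=w_i/(\varepsilon^2P)$ for $i\ge k$ is feasible, so also

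$$\frac{w_k}{\varepsilon P}\le N(\varepsilon)\le\frac{w_k}{(1-p)\varepsilon^2P}.\tag{4}$$

### Necessary Number of Analyses

**Theorem 1.** *For every admissible model,*

$$B^*\ge\tfrac15\ln(1/\delta)\,N(4\varepsilon).$$

The constant does not depend on the number of limit states. The bound applies to biased estimators and to estimators that interpolate between strata. Proofs are given in the Appendix.

### Overall Algorithm

Put $r=\lceil8\ln(8mH/\delta)\rceil$. Each stratum has one stream of preliminary samples, which is shared by all limit states and analyzed only as far as it is read. In stream $i$, let $T_{ih}$ be the position of the $r$th violation of limit state $h$, and $T'_{ih}$ that of the $r$th non-violation. Either may be infinite. Write $\hat a_{ih}=rw_i/T_{ih}$.

1. *Cut-off.* For each $h$, read stream $m$ up to $T_{mh}$. Then take $i=m-1,\dots,1$ in turn and let $M=\max_{j>i}\hat a_{jh}$. Read stream $i$ up to its $r$th violation, but not beyond position $8rw_i/(\varepsilon_hM)$. If fewer than $r$ violations appear, that is, if $\hat a_{ih}<\varepsilon_hM/8$, set $\hat k_h=i+1$ and end the sweep. If this never happens, set $\hat k_h=1$.

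2. *Variance bounds.* Put $\tau_h=\frac14\varepsilon_h\sum_{i\ge\hat k_h}\hat a_{ih}$. For $i\ge\hat k_h$, read stream $i$ up to $t_{ih}=\lceil rw_i/\tau_h\rceil$ and set
$$v_{ih}=\frac{2r}{\min\{t_{ih},\max(T_{ih},T'_{ih})\}}.$$

3. *Allocation.* Minimize $\sum_in_i$ subject to, for all $h$,
$$\sum_{i\ge\hat k_h}\frac{w_i^2v_{ih}}{n_i}\le\frac{\tau_h^2}{r},\qquad n_i\ge\frac{rw_i}{\tau_h}\quad(i\ge\hat k_h).$$
Round the solution upward.

4. *Estimation.* Analyze $n_i$ fresh samples in stratum $i$, obtaining failure frequencies $\tilde f_{ih}$. Report $\tilde P_h=\sum_{i\ge\hat k_h}w_i\tilde f_{ih}$.

The algorithm needs no knowledge of the $P_h$ or $L_h$. To state its cost, let $j_h$ maximize $a_{ih}$ over $i$, and put

$$f_*=\min_hf_{j_hh},\qquad\varepsilon'_h=\frac{\varepsilon_h}{32L_h},\qquad\bar\varepsilon=\max_h\varepsilon_h .$$

**Theorem 2.** *The algorithm is reliable. On every admissible model, with probability at least $1-\delta$, all $H$ estimates meet their tolerances and the total number of analyses is at most*

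$$13\,rN(\varepsilon')+\frac{3rm}{f_*}\ \le\ r\Big(13+\frac{m\bar\varepsilon}{10}\Big)N(\varepsilon').$$

**Corollary.** *There is a constant $C_L=\exp(O(L\ln2L))$, depending only on $L$, such that every admissible model satisfies*

$$C_L^{-1}\ln(1/\delta)\,N(\varepsilon)\ \le\ B^*\ \le\ C_L(1+m\bar\varepsilon)\ln(mH/\delta)\,N(\varepsilon).$$

### Additional Remarks

Log-concavity cannot be dropped. The following elementary bound is in the spirit of Bahadur and Savage (1956).

**Proposition 1.** *Suppose that reliability is required for all nondecreasing fragilities. On any admissible model with $P_h\le0.2$, the necessary budget is then at least $\ln(1/\delta)/(14\varepsilon_hP_h)$.*

For $P_h=2\times10^{-6}$ and $\varepsilon_h=\delta=0.1$, this exceeds $8\times10^5$ analyses, however good the stratification variable is.

Exponential dependence on $L$ in the Corollary is also unavoidable.

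**Proposition 2.** *For $H=1$ and every integer $L\ge1$, some admissible model with that value of $L$ has $B^*\ge\frac13\varepsilon^2p^{-\varepsilon L}N(\varepsilon)$ and $m=2L$.*

When $L$ is large, $B^*$ can still be approached at the price of a factor $m$. The argument uses the Hellinger modulus idea of Donoho and Liu (1991).

**Proposition 3.** *There is a reliable procedure that, on every admissible model and with probability at least $1-\delta$, uses at most $CmB^*\ln\big(mH\ln(2B^*)/\delta\big)$ analyses. The constant $C$ is absolute.*

Finally, the algorithm can be compared with Eq. (1) on the mean-square criterion. Suppose that the model is admissible and all $P_h\ge p^m$, and take $\delta=p^{2m}\min_h\varepsilon_h^2$. The estimates lie in $[0,1]$, so

$$\mathbb E(\tilde P_h-P_h)^2\le(\varepsilon_hP_h)^2+\delta\le2(\varepsilon_hP_h)^2 .$$

This choice gives $r=O(m+\ln(H/\min_h\varepsilon_h))$, which leaves the powers of $P$ in the following examples unchanged.

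## Case Study

Both examples have one limit state and fixed $\delta$.

### Example 1: Lognormal Intensity and Lognormal Fragility

#### Overview

Let the standardized log-intensity $\chi$ and log-response $Y$ be jointly standard normal, with correlation $\rho\in(0,1)$. Failure is the event $Y>\beta$. The fragility curve is $\Phi((\rho\chi-\beta)/s)$ with $s^2=1-\rho^2$, so the model is admissible. Fix $\rho$ and $\varepsilon$, take $m=\lceil\beta^2\rceil$, and let $\beta\to\infty$. Then $P\sim\Phi(-\beta)$.

#### Results

The costs satisfy

$$B^*=P^{-(1-\rho^2)+o(1)},\qquad N_0(\varepsilon)\ge P^{-2(1-\rho^2)/(2-\rho^2)+o(1)},\tag{5}$$

and the algorithm attains the first rate.

To prove this, write $\chi=\rho Y+sZ$, with $Z$ standard normal and independent of $Y$. For $z\ge0$ and large $\beta$,

$$\Pr(\chi\le\rho\beta-z\mid Y>\beta)\le e^{-z^2/2},\qquad\Pr(\chi\le\rho\beta+2\mid Y>\beta)>\tfrac12 .$$

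Take any tolerance between $\varepsilon/(32m)$ and $1/2$. By these inequalities, its cut-off stratum has upper boundary at least $\rho\beta-O(\sqrt{\ln\beta})$ and lower boundary at most $\rho\beta+2$. Hence $w_k=P^{\rho^2+o(1)}$. Since $L\le m$, Eq. (4) and Theorems 1 and 2 give the first rate.

For the second rate, consider the stratum containing $x=\rho\beta/(2-\rho^2)$. Its width tends to zero, so

$$w_i^2\sigma_i^2=\exp\Big(-x^2-\frac{(\beta-\rho x)^2}{2s^2}+o(\beta^2)\Big)=\exp\Big(-\frac{\beta^2}{2-\rho^2}+o(\beta^2)\Big).$$

The bound $N_0\ge w_i^2\sigma_i^2/(\varepsilon P)^2$ completes the proof.

For $\rho^2=0.8$, the exponent of $1/P$ is $1/5$ for the algorithm and at least $1/3$ for Eq. (1). Under monotonicity alone it is at least $1$. As $\rho\to1$, the ratio of the two exponents in Eq. (5) tends to 2.

### Example 2: Power-Law Hazard and Log-Logistic Fragility

#### Overview

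Let $\Pr(\chi>x)=x^{-b}$ for $x\ge1$, and let the fragility curve be $1/(1+(x_0/x)^{\alpha b})$ with $\alpha>1$. The model is admissible, as is seen on the scale $\ln\chi$. Let stratum $i_0$ contain $x_0$, take $m=i_0+\lceil2\ln(1/\varepsilon)\rceil$, and suppose that $P\le\varepsilon^{1/(\alpha-1)}$. The symbol $\asymp$ denotes equality up to factors depending only on $\alpha$.

#### Results

Here $f_i\asymp\min(1,p^{\alpha(i_0-i)})$. Therefore $P\asymp p^{i_0}$, $L\asymp1$ and $f_*\asymp1$. For $0\le j<i_0$,

$$A_{i_0-j}/P\asymp p^{(\alpha-1)j},\qquad w_{i_0-j}\,\sigma_{i_0-j}/P\asymp p^{(\alpha/2-1)j}.$$

The cut-off $k=i_0-J$ thus satisfies $p^{(\alpha-1)J}\asymp\varepsilon$. The strata above $i_0$ add $O(P)$ to $\sum_iw_i\sigma_i$. Summing the geometric series in Eqs. (1) and (3) gives the following orders.

| Slope ratio | $N_0(\varepsilon)$ | $N(\varepsilon)$ |
|---|---|---|
| $1<\alpha<2$ | $\varepsilon^{-2}P^{-(2-\alpha)}$ | $\varepsilon^{-\alpha/(\alpha-1)}$ |
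| $\alpha=2$ | $\varepsilon^{-2}\ln^2(1/P)$ | $\varepsilon^{-2}\ln^2(1/\varepsilon)$ |
| $\alpha>2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

Every reliable procedure needs at least a constant times $N(\varepsilon)$ analyses, and the algorithm uses $O((N(\varepsilon)+m)\ln m)$. For $\alpha<2$ and fixed $\varepsilon$, the variance-optimal cost grows as a power of $1/P$, whereas the guaranteed cost is $O(\ln(1/P)\ln\ln(1/P))$.

## Conclusion

For known geometric strata, independent samples and nondecreasing log-concave fragilities, the cost of a guaranteed assessment of several limit states is given by Eq. (2), up to the factors in the Corollary. A preliminary study that proceeds downward can certify where to stop, so strata with no observed failures need not be assumed safe. The resulting cost can be smaller than the c.o.v.-optimal cost by a power of the failure probability.

The constants are conservative, and no saving is claimed at moderate failure probabilities. Errors in the strata probabilities and the Markov chain dependence of a subset-simulation Phase I are not covered.

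## Appendix: Proofs

The index $h$ is dropped when one limit state is fixed. For a fragility $g$, write $P(g)=\sum_iw_ig_i$. The Bernoulli relative entropy is denoted by $\mathrm{kl}$, and $D=\frac12\ln(1/\delta)$.

### A.1 Preliminaries

**Admissibility.** A nondecreasing hazard rate makes $t(x)=-\ln\Pr(\chi>x)$ convex, so its inverse $x(t)$ is concave and nondecreasing. If the fragility curve $\varphi$ is nondecreasing and log-concave, then so is $\psi(t)=\varphi(x(t))$. The variable $t(\chi)$ is unit exponential. Hence $f_i=F((i-1)\ln(1/p))$, where

$$F(y)=\frac1{1-p}\int_0^{\ln(1/p)}\psi(y+s)e^{-s}\,ds .$$

The function $F$ is nondecreasing. It is log-concave because marginals of log-concave functions are log-concave (Prékopa 1973).

**Tail inequalities.** For an admissible fragility, $(a_i)$ is log-concave and its zeros form an initial segment. If $a_j>0$, the following standard bounds hold:

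$$A_i\le\frac{a_i}{a_j}P\quad(i\le j),\qquad\sum_{l\ge i}a_l\le\frac{a_i}{a_j}P\quad(i\ge j).\tag{6}$$

The first is trivial if $a_i=0$. Otherwise, sum the inequalities $a_{i-d}/a_i\le a_{j-d}/a_j$ over $0\le d<i$. The second is symmetric.

**Smoothing.** For an allocation $n$, put $\tilde n_1=n_1$ and $\tilde n_i=n_i+2p\,\tilde n_{i-1}$. Where $\tilde n_i>0$, put $u_i=w_i/\tilde n_i$. Since $p\le0.3$,

$$\tilde n_i\ge n_i,\qquad\sum_i\tilde n_i\le2.5\sum_in_i,\qquad u_{i+1}\le u_i/2.\tag{7}$$

**Lemma.** *Suppose that a reliable procedure stops within $B$ analyses with probability at least $1-\delta$ on an admissible model. Let $n_i$ be the expected number of its first $B$ analyses that fall in stratum $i$. If $g$ is admissible, and $P(g)\le(1-2\varepsilon)P$ or $P(g)\ge(1+3\varepsilon)P$, then*

$$\sum_in_i\,\mathrm{kl}(f_i,g_i)\ge D.$$

*Proof.* Define a second model as follows. In stratum $i$, draw the $h$th indicator with mean $g_i$. Draw the rest of the output from its original conditional law given that indicator, choosing the law arbitrarily where it is undefined. By the chain rule, the relative entropy between the records of the first $B$ analyses in the two models is $\sum_in_i\mathrm{kl}(f_i,g_i)$.

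The intervals $[(1-\varepsilon)P,(1+\varepsilon)P]$ and $[(1-\varepsilon)P(g),(1+\varepsilon)P(g)]$ are disjoint. Consider the event that the procedure stops within $B$ analyses and reports a value in the first interval. It has probability $y\ge1-2\delta\ge0.8$ in the original model and $y'\le\delta$ in the second. The binary entropy of $y$ is below $0.51$. By the data-processing inequality, the relative entropy is at least

$$\mathrm{kl}(y,y')\ge0.8\ln(1/\delta)-0.51\ge D.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Take $n$ from the Lemma with $B=B^*$. Add an arbitrarily small positive number to each entry, and form $\tilde n$. The Lemma remains true with $\tilde n$ in place of $n$.

It suffices to show that $\tilde n/D$ satisfies Eq. (2) with tolerances $4\varepsilon$. Eq. (7) then gives $N(4\varepsilon)\le2.5B^*/D$, which is the theorem. Fix $h$ and let $k=k(4\varepsilon)$.

If $(x_i)$ is nonnegative, nonincreasing and convex, then $g_i=f_ie^{-x_i}$ is admissible. For $x\ge0$,

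$$\mathrm{kl}(f,fe^{-x})\le fx,\qquad\mathrm{kl}(f,fe^{-x})\le\frac{fx^2}{2(1-f)}\quad(f<1).\tag{8}$$

The first bound is an equality when $f=1$. For $f<1$, the divergence equals $fx-(1-f)\ln(1+y)$ with $y=f(1-e^{-x})/(1-f)\ge0$, which gives the first bound. Using $\ln(1+y)\ge y-y^2/2$, the divergence is at most $fx^2/2+f^2x^2/(2(1-f))$, which is the second.

*Floor constraint.* Let $\lambda=4\varepsilon P/A_k\le1$ and $x_i=\lambda\max(k+1-i,0)$. Then

$$P-P(g)\ge(1-e^{-\lambda})A_k\ge\lambda A_k/2=2\varepsilon P.$$

For $i\le k$, Eq. (7) gives $u_i\ge2^{k-i}u_k\ge(k+1-i)u_k$. The Lemma and Eq. (8) yield

$$D\le\sum_{i\le k}\frac{a_ix_i}{u_i}\le\frac{\lambda A_k}{u_k}=\frac{4\varepsilon P}{u_k}.$$

Thus $u_i\le4\varepsilon P/D$ for all $i\ge k$, which is the floor constraint.

*Variance constraint.* For $\lambda\ge0$, let $x_i=\lambda u_i(1-f_i)$. Since $1-f_i$ is nonincreasing, $x_{i+1}\le x_i/2$. This makes the sequence convex, because $x_{i-1}+x_{i+1}\ge x_{i-1}\ge2x_i$. Put

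$$\Delta(\lambda)=P-P(g)=\sum_ia_i(1-e^{-x_i}).$$

Eq. (8) gives $\tilde n_i\,\mathrm{kl}(f_i,g_i)\le\lambda a_i\min(1,x_i)$; both sides vanish if $f_i=1$. Since $\min(1,x)\le1.6(1-e^{-x})$,

$$\sum_i\tilde n_i\,\mathrm{kl}(f_i,g_i)\le\lambda\sum_ia_i\min(1,x_i)\le1.6\,\lambda\Delta(\lambda).\tag{9}$$

Let $\lambda_0=D/(4\varepsilon P)$. If $\Delta(\lambda_0)\ge2\varepsilon P$, continuity provides $\lambda\le\lambda_0$ with $\Delta(\lambda)=2\varepsilon P$. The right side of Eq. (9) is then at most $0.8D$, contradicting the Lemma. Hence $\Delta(\lambda_0)<2\varepsilon P$, and at $\lambda=\lambda_0$,

$$\sum_ia_i\min(1,x_i)<4\varepsilon P.$$

If $x_k\ge1$, this sum would be at least $A_k\ge4\varepsilon P$. So $x_i<1$ for all $i\ge k$, and

$$\lambda_0\sum_{i\ge k}\frac{w_i^2\sigma_i^2}{\tilde n_i}=\sum_{i\ge k}a_ix_i<4\varepsilon P.$$

This is the variance constraint for $\tilde n/D$. $\blacksquare$

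### A.3 Proof of Theorem 2

*The preliminary event.* Fix a limit state with an admissible fragility. If $f_i>0$, the multiplicative Chernoff bounds give

$$\Pr\big(T_i<r/(2f_i)\big)\le e^{-r/6},\qquad\Pr\big(T_i>2r/f_i\big)\le e^{-r/8}.$$

In the first event, a binomial variable with mean at most $r/2$ reaches $r$. In the second, one with mean at least $2r-1$ is at most $r-1$. The same bounds hold for $T'_i$, with $1-f_i$ in place of $f_i$.

Let $G_h$ be the event that none of these deviations occurs in any stratum. Its complement has probability at most $4me^{-r/8}\le\delta/(2H)$. On $G_h$,

$$a_i/2\le\hat a_i\le2a_i,\qquad\sigma_i^2\le v_i\le8\sigma_i^2+2\tau/w_i.\tag{10}$$

For the second statement, let $\mu=\min(f_i,1-f_i)$. Then $\max(T_i,T_i')$ lies between $r/(2\mu)$ and $2r/\mu$, and $\sigma_i^2\le\mu\le2\sigma_i^2$.

*Accuracy.* Work on $G_h$. If the sweep ends at $i=\hat k-1$, then for some $j>i$,

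$$a_i\le2\hat a_i<\varepsilon\hat a_j/4\le\varepsilon a_j/2.$$

By Eq. (6), the discarded mass $A_{\hat k-1}$ is at most $\varepsilon P/2$. This also holds if $\hat k=1$. It follows that $\frac{15}{32}P\le\sum_{i\ge\hat k}\hat a_i\le2P$, and so

$$3\varepsilon'P\le\tau\le\varepsilon P/2.\tag{11}$$

Given the preliminary streams, $\tilde P-\sum_{i\ge\hat k}a_i$ is a sum of independent centered terms. Each is bounded by $\tau/r$ in absolute value, and their total variance is at most $\tau^2/r$. By Bernstein's inequality, the sum exceeds $\tau$ in absolute value with probability at most $2e^{-3r/8}\le\delta/(2H)$.

An error above $\varepsilon P$ is therefore reported with probability at most $\delta/H$. No property of the other limit states was used, so the algorithm is reliable.

*Location of the cut-off.* Now let the model be admissible, and work on $\bigcap_hG_h$. Let $n^*$ attain $N=N(\varepsilon')$. Fix $h$ and write $j=j_h$.

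For $j\le i<m$, the contributions above stratum $i$ are at most $a_i$. Hence $M\le2a_i\le4\hat a_i$, and the sweep does not end at $i$. Thus $\hat k\le j$. At every $i<j$ that is reached, $M\ge a_j/2$. If $\hat k<j$, then

$$a_{\hat k}\ge\hat a_{\hat k}/2\ge\varepsilon M/16\ge\varepsilon a_j/32=\varepsilon'P.$$

The bound $a_{\hat k}\ge\varepsilon'P$ also holds if $\hat k=j$. Consequently $\hat k\ge k(\varepsilon')$, and $n_i^*\ge w_i/(\varepsilon'P)$ for all $i\ge\hat k$.

*Cost of Steps 1 and 2.* For $i\ge j$, Step 1 reads at most $2r/f_i\le2r/f_*$ samples. For $\hat k-1\le i<j$, it reads at most

$$\frac{16rw_i}{\varepsilon a_j}=\frac{rw_{i+1}}{2p\,\varepsilon'P}\le5rn^*_{i+1}.$$

By Eq. (11), Step 2 reads at most $1+rn_i^*/3$ samples. These bounds do not depend on $h$, and the streams are shared. The two steps therefore cost at most $2rm/f_*+m+\frac{16}{3}rN$ for all limit states together.

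*Cost of Step 4.* Let $\tilde n$ be the smoothing of $n^*$. By Eq. (7), $\sum_{i\ge\hat k}u_i\le2u_{\hat k}\le2\varepsilon'P$. Eqs. (2), (10) and (11) give

$$\sum_{i\ge\hat k}\frac{w_i^2v_i}{\tilde n_i}\le8(\varepsilon'P)^2+4\tau\varepsilon'P\le\tfrac{20}{9}\tau^2.$$

Also $\tilde n_i\ge w_i/\tau$ for $i\ge\hat k$. So $3r\tilde n$ is feasible in Step 3 for every $h$, and Step 4 costs at most $7.5rN+m$. The total is at most $13rN+3rm/f_*$.

Finally,

$$\frac1{f_j}=\frac{w_j}{a_j}=\frac{\varepsilon}{32}\cdot\frac{w_j}{\varepsilon'P}\le\frac{\bar\varepsilon N}{32},$$

which gives the second bound. All the exceptional events together have probability at most $\delta$. $\blacksquare$

### A.4 Proof of the Corollary

It suffices to prove that, for tolerances at most $1/2$ and $\theta\ge2$,

$$N(\varepsilon/\theta)\le2\theta^2(d+1)p^{-d}N(\varepsilon),\qquad d=\lceil2L\ln\theta\rceil.\tag{12}$$

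The Corollary then follows by using $\theta=4$ in Theorem 1 and $\theta=32L$ in Theorem 2.

Fix $h$, and let $k=k(\varepsilon)$ and $j=j_h$. For $i\le j$, Eq. (6) gives $A_i\le La_i$. For $j<i\le k$, it gives $A_i\le P\le2\sum_{l\ge i}a_l\le2La_i$. Hence

$$A_{i-1}\le\Big(1-\frac1{2L}\Big)A_i\qquad(i\le k).$$

Since $A_{k-1}<\varepsilon P$, it follows that $k(\varepsilon/\theta)\ge k-d$.

Given $n$ feasible for $\varepsilon$, put

$$n_i'=2\theta^2p^{-d}\sum_{l=i}^{\min(i+d,m)}n_l .$$

Then $n_i'\ge2\theta^2w_i/(\varepsilon P)$ for all $i\ge k-d$, so the new floor constraint holds.

In the new variance constraint, the strata $i\ge k$ contribute at most $(\varepsilon P)^2/(2\theta^2)$. The strata $k-d\le i<k$ contribute at most $\varepsilon PA_{k-1}/(2\theta^2)$, which is no larger. Thus $n'$ is feasible for $\varepsilon/\theta$, proving Eq. (12). $\blacksquare$

### A.5 Proofs of the Propositions

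*Proposition 1.* Let $g_i=f_i+\lambda(1-f_i)$, where

$$\lambda=\frac{3\varepsilon P}{1-p^m-P}\le6\varepsilon P\le0.15 .$$

Then $g$ is nondecreasing, $P(g)=(1+3\varepsilon)P$, and $\mathrm{kl}(f_i,g_i)\le-\ln(1-\lambda)\le7\varepsilon P$. The proof of the Lemma applies to the larger class of fragilities and gives $7\varepsilon PB\ge D$. $\blacksquare$

*Proposition 2.* Let $m=2L$. Put $f_i=p^{m-i}$ for $i>L$ and $f_i=0$ otherwise, so that exactly $L$ strata contribute equally.

The admissible alternative $g_i=p^{m-i}$, $1\le i\le m$, has $P(g)=2P$ and $\mathrm{kl}(f_i,g_i)\le2p^L$. By the Lemma, $B^*\ge p^{-L}/2$. The cut-off is $L+\lceil\varepsilon L\rceil$, so Eq. (4) gives $N(\varepsilon)\le p^{-(1-\varepsilon)L}/(0.7\varepsilon^2)$. Dividing the two bounds proves the claim. $\blacksquare$

*Proposition 3.* Write $\phi(x,y)=|\arcsin\sqrt x-\arcsin\sqrt y|$. The Hellinger affinity of the Bernoulli laws with means $x$ and $y$ is $\cos\phi$, and $\mathrm{kl}\ge-2\ln\cos\phi\ge\phi^2$.

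In round $t=1,2,\dots$, bring every stratum to $2^t$ samples, and put $c_t^2=2^{-t}\ln(4mHt^2/\delta)$. For each $h$, retain the admissible $g$ whose entries are all within $\phi$-distance $c_t$ of the observed frequencies. Stop when, for each $h$, the intervals $[(1-\varepsilon_h)P(g),(1+\varepsilon_h)P(g)]$ of the retained $g$ have a common point, and report such a point.

By the Chernoff bound, with probability at least $1-\delta$, every true fragility that is admissible is retained in every round. The procedure is therefore reliable.

On that event, suppose that the model is admissible and round $t$ does not stop. Then, for some $h$, two retained fragilities $g$ and $g'$ have disjoint intervals. Both are within distance $2c_t$ of $f$ in every stratum. Build models for them as in the Lemma, and run a procedure attaining $B^*$ for at most $B^*$ analyses.

Conditioning on one analysis at a time shows that the affinity of two records is at least the $B^*$th power of the smallest stratum affinity. Each alternative record is therefore within total variation distance $V=2c_t\sqrt{B^*}$ of the true record.

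Under $g$, the procedure stops in time and reports in the interval of $g$ with probability at least $1-2\delta-V$. Under the true model, this probability is at least $1-2\delta-2V$. The same holds for $g'$, and the two events are disjoint. Hence $V\ge(1-4\delta)/4\ge0.15$, which gives

$$2^t\le178\,B^*\ln(4mHt^2/\delta).$$

This inequality implies $2^t=O\big(B^*\ln(mH\ln(2B^*)/\delta)\big)$. Stopping in the next round costs $m2^{t+1}$ analyses in total, and stopping in round 1 costs $2m\le2mB^*$. $\blacksquare$
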